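\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\ba{\mathbf a}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{{\bf A Short Proof Of The Mallik--Woodroofe \\ Central Limit Theorem For \\ Linear Random Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $\xi_{r,s}$, $r,s\in\Z$, be independent random variables with a common distribution function $F$ of mean $0$ and variance $1$, and let $\ba=(a_{r,s})$ be a real array with $\Vert\ba\Vert_2^2=\sum_{r,s}a_{r,s}^2<\infty$. Together they generate the linear random field
$$
X_{j,k}=\sum_{r,s\in\Z}a_{r,s}\xi_{j-r,k-s}.
$$
Its sum over a finite set $\Gamma\subset\Z^2$ is
$$
S=\sum_{(j,k)\in\Gamma}X_{j,k}=\sum_{r,s\in\Z}b_{r,s}\xi_{-r,-s},
\qquad\text{where}\quad b_{r,s}=\sum_{(j,k)\in\Gamma}a_{j+r,k+s},
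$$
and the series converge in mean square. The variance $\sigma^2=\sum_{r,s}b_{r,s}^2$ of $S$ is taken to be positive throughout. Write $G$ for the distribution function of $S/\sigma$ and $\Phi$ for the standard normal one, and put
$$
\rho=\max_{r,s\in\Z}\frac{|b_{r,s}|}{\sigma}.
$$
For $\Gamma$ a disjoint union of $\ell$ rectangles, Mallik and Woodroofe \cite{MW} obtained the bound
\begin{equation}\label{eq:mw}
\rho\le 12\tau^{1/5}+8\tau,\qquad\text{where}\quad \tau=\frac{\sqrt\ell\,\Vert\ba\Vert_2}{\sigma}.
\end{equation}
Their Central Limit Theorem follows from it: $G\to\Phi$ as $\tau\to0$, uniformly in $\ba$, in such $\Gamma$, and in $F$ ranging over any class for which $\xi_{0,0}^2$ is uniformly integrable. This note gives a short proof of the theorem, with all of that uniformity, and with (\ref{eq:mw}) improved to $\rho^5\le16\tau$.

The theorem extends Ibragimov's \cite{I62} for linear processes, and its substance is the bound on $\rho$. In one dimension $\rho$ can be controlled through the first differences of the weights; see Peligrad and Utev \cite{PU}. The corresponding condition for fields \cite[Corollary 2.6]{KVW} asks that the first differences in each direction have $\ell^2$ norm $o(\sigma)$, and this can fail for thin rectangles. The proof in \cite{MW} uses mixed differences. It telescopes them from the site of the largest weight, averages the resulting identities over an $m\times n$ block, estimates three double sums and a quadruple sum, and then chooses $m$ and $n$. Fortune, Peligrad and Sang \cite{FPS} state a $d$-dimensional version of the theorem, referring to \cite{MW} for the proof, and use telescoping over cubes in proving a local limit theorem.

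Here the telescoping, the averaging and the choice of a block are all replaced by one application of H\"older's inequality to the Fourier series of the weights. Two ideas are kept from \cite{MW}: the reduction to $\rho$, and the fact that a mixed difference reduces a rectangle to its corners. The device of bounding an $L^1$ norm by a product of weighted norms goes back to Carlson \cite{C34}; for its connection with supremum bounds on lattices, see \cite{ILZ}.

\section{Generalities}

Fix a class ${\cal H}$ of distribution functions, each of mean $0$ and variance $1$, such that
\begin{equation}\label{eq:ui}
J(c):=\sup_{H\in{\cal H}}\int_{|x|>c}x^2\,H\{dx\}\to0\qquad\text{as } c\to\infty.
\end{equation}
The reduction to $\rho$ is Proposition 1 of \cite{MW}. The textbook argument for Lindeberg's theorem \cite[Sections 26--27]{B95} proves it, with no need for the smoothing inequality used in \cite{MW}. We use the continuity theorem in the following form: if the characteristic functions of distribution functions $G_n$ converge pointwise to $e^{-t^2/2}$, then $G_n\to\Phi$, and the convergence is uniform because $\Phi$ is continuous.

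\begin{prop}\label{prop:clt}
For each $\epsilon>0$ there is a $\delta=\delta(\epsilon,{\cal H})>0$ such that
\begin{equation}\label{eq:ks}
\sup_{x\in\R}|G(x)-\Phi(x)|\le\epsilon
\end{equation}
for every $F\in{\cal H}$ and every pair $(\ba,\Gamma)$ with $\rho\le\delta$.
\end{prop}

{\it Proof}. Write $\hat F$ and $\hat G$ for the characteristic functions. The Taylor bounds $|e^{iv}-1-iv+v^2/2|\le\min(v^2,|v|^3)$ and $|e^{-u^2/2}-1+u^2/2|\le u^4$ give
$$
|\hat F(u)-e^{-u^2/2}|\le u^2\left[J(c)+c|u|+u^2\right]
$$
for $u\in\R$ and $c>0$. The numbers $u_{r,s}=tb_{r,s}/\sigma$ satisfy $\sum u_{r,s}^2=t^2$ and $|u_{r,s}|\le\rho|t|$. So $e^{-t^2/2}=\prod e^{-u_{r,s}^2/2}$, while $\hat G(t)=\prod\hat F(u_{r,s})$ by independence and mean square convergence. All the factors have modulus at most $1$, and hence
$$
|\hat G(t)-e^{-t^2/2}|\le\sum_{r,s}|\hat F(u_{r,s})-e^{-u_{r,s}^2/2}|
\le t^2\left[J(c)+c\rho|t|+\rho^2t^2\right].
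$$
With $c=\rho^{-1/2}$, the right side tends to $0$ as $\rho\to0$. Thus $\sup|G_n-\Phi|\to0$ along every sequence $(\ba_n,\Gamma_n,F_n)$ with $F_n\in{\cal H}$ and $\rho_n\to0$, which is equivalent to the assertion. \qed

\medskip
Since $|b_{r,s}|\le\Vert\ba\Vert_1:=\sum_{j,k}|a_{j,k}|$, the case of summable coefficients \cite[Corollary 1]{MW} follows at once, for regions of any shape.

\begin{cor}
If $F\in{\cal H}$ and $\Vert\ba\Vert_1\le\delta(\epsilon,{\cal H})\,\sigma$, then (\ref{eq:ks}) holds.
\end{cor}

\section{Rectangles}

Now let $\ba$ be any square summable array, and let
\begin{equation}\label{eq:union}
\Gamma=\bigcup_{m=1}^{\ell}\{(j,k)\in\Z^2: M_m\le j<M_m',\ N_m\le k<N_m'\},
\end{equation}
where the endpoints are integers and the $\ell$ rectangles are non-empty and disjoint.

\begin{prop}\label{prop:rho}
For every region (\ref{eq:union}),
\begin{equation}\label{eq:rho}
\rho^5\le\frac{16\sqrt\ell\,\Vert\ba\Vert_2}{\sigma}.
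\end{equation}
\end{prop}

{\it Proof}. Let $\int$ denote the average over $(x,y)\in[-1,1]^2$, and put $z=e^{i\pi x}$ and $w=e^{i\pi y}$, so that the monomials $z^jw^k$ are orthonormal. Define
$$
A=\sum_{r,s}a_{r,s}z^{-r}w^{-s}\in L^2,\qquad D=\sum_{(j,k)\in\Gamma}z^jw^k.
$$
Then $AD=\sum_{r,s}b_{r,s}z^{-r}w^{-s}$, and so
$$
\int|A|^2=\Vert\ba\Vert_2^2,\qquad \int|AD|^2=\sigma^2,\qquad \rho\sigma\le\int|AD|.
$$

Summing geometric series gives
$$
(1-z)(1-w)D=\sum_{m=1}^{\ell}(z^{M_m}-z^{M_m'})(w^{N_m}-w^{N_m'}).
$$
The right side expands into four sums of $\ell$ monomials, one sum for each type of corner. Disjoint rectangles have different lower left corners, and likewise for the other three types, so each of these sums has $L^2$ norm $\sqrt\ell$. Since $|1-z|=2|\sin(\pi x/2)|\ge2|x|$ and $|1-w|\ge2|y|$, the $L^2$ norm of $xyD$ is at most $\sqrt\ell$. Hence $\int|xyAD|\le\sqrt\ell\,\Vert\ba\Vert_2$, by the Cauchy--Schwarz inequality.

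Finally $\int|xy|^{-1/2}=4$, and H\"older's inequality with weights $\frac15,\frac25,\frac25$ gives
\begin{align*}
(\rho\sigma)^5\le\left(\int|AD|\right)^5
&\le\left(\int|xyAD|\right)\left(\int|AD|^2\right)^2\left(\int|xy|^{-1/2}\right)^2\\
&\le16\sqrt\ell\,\Vert\ba\Vert_2\,\sigma^4.
\end{align*}
This is (\ref{eq:rho}). \qed

\medskip
In particular $\rho\le2\tau^{1/5}$, which implies (\ref{eq:mw}). The theorem of Mallik and Woodroofe now follows; their Corollary 2 is the case $\ell=1$.

\begin{cor}\label{cor:main}
Let ${\cal H}$ be a class of distribution functions of mean $0$ and variance $1$ that satisfies (\ref{eq:ui}). For $\kappa>0$, let ${\cal U}_\kappa$ consist of the pairs $(\ba,\Gamma)$ such that, for some $\ell\ge1$, $\Gamma$ has the form (\ref{eq:union}) and $\sigma\ge\kappa\sqrt\ell\,\Vert\ba\Vert_2>0$. Then
$$
\lim_{\kappa\to\infty}\ \sup_{(\ba,\Gamma)\in{\cal U}_\kappa}\ \sup_{F\in{\cal H}}\ \sup_{x\in\R}|G(x)-\Phi(x)|=0.
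$$
\end{cor}

{\it Proof}. On ${\cal U}_\kappa$ we have $\rho^5\le16/\kappa$, by Proposition \ref{prop:rho}. So Proposition \ref{prop:clt} gives (\ref{eq:ks}) as soon as $\kappa\ge16/\delta(\epsilon,{\cal H})^5$. \qed

\medskip
{\it Remark}. The same proof works in any dimension and for any exponent $0<\theta<1/3$. Let the field be indexed by $\Z^d$, let $\Gamma$ be a disjoint union of $\ell$ non-empty boxes, and put $W=|x_1\cdots x_d|$ on $[-1,1]^d$. There are $2^d$ types of corner, and $\prod_j|1-e^{i\pi x_j}|\ge2^dW$, so again $\int W|AD|\le\sqrt\ell\,\Vert\ba\Vert_2$. By H\"older's inequality,
$$
\rho\sigma\le\left(\int W|AD|\right)^{\theta}\left(\int|AD|^2\right)^{\frac{1-\theta}{2}}\left(\int W^{-\frac{2\theta}{1-\theta}}\right)^{\frac{1-\theta}{2}}.
$$
The last integral equals $[(1-\theta)/(1-3\theta)]^d$, and therefore $\rho\le(1-3\theta)^{-d/2}\tau^\theta$. The proof of Proposition \ref{prop:clt} does not depend on the dimension, so Corollary \ref{cor:main} holds on $\Z^d$ for each fixed $d$.

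\begin{thebibliography}{9}

\bibitem{B95} Billingsley, P. (1995). {\it Probability and Measure}, 3rd ed. Wiley.

\bibitem{C34} Carlson, F. (1934). Une in\'egalit\'e. {\it Ark. Mat. Astr. Fys.}, {\bf 25B}, 1--5.

\bibitem{FPS} Fortune, T., M. Peligrad, and H. Sang (2020). A local limit theorem for linear random fields. arXiv:2007.05036.

\bibitem{I62} Ibragimov, I.A. (1962). Some limit theorems for stationary processes. {\it Theory Probab. Appl.}, {\bf 7}, 349--382.

\bibitem{ILZ} Ilyin, A., A. Laptev, and S. Zelik (2014). Sharp interpolation inequalities for discrete operators and applications. arXiv:1407.0675.

\bibitem{KVW} Klicnarov\'a, J., D. Voln\'y, and Y. Wang (2015). Limit theorems for weighted Bernoulli random fields under Hannan's condition. arXiv:1504.01419.

\bibitem{MW} Mallik, A. and M. Woodroofe (2010). A central limit theorem for linear random fields. arXiv:1007.1490. (Statement numbers refer to the July 2010 preprint.)

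\bibitem{PU} Peligrad, M. and S. Utev (2006). Central limit theorem for stationary linear processes. {\it Ann. Probab.}, {\bf 34}, 1608--1622.

\end{thebibliography}

\end{document}
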